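\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
A $\log^m$ Law for Relative-State Safety of Identical Linear Agents with Bounded Inputs and Noisy $k$-Hop Observation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the tightest bound on neighboring relative states that identical discrete-time linear agents can maintain on any connected graph of diameter $D$. The agents are stabilizable, have spectral radius one, and have largest unit-circle Jordan block of size $m$. Disturbances and relative measurement errors have fixed positive bounds, and the fixed input bound is a sufficiently large multiple of the disturbance bound. Messages of unrestricted size travel $k$ hops per sampling interval. With relative measurements only, the optimal bound has order $\log^m(2+D)+D^{m-1}/k^m$. The first term holds even for centralized nonlinear controllers, and an order of $D^{1-1/m}/\log(2+D)$ hops per interval is necessary and sufficient to reach it. The optimal order is also found when each agent measures its own state with any given accuracy. It is attained by a nonlinear distributed observer combined with an arbitrary stabilizing gain. In contrast, with relative measurements only, the bound of every linear controller grows at least as a power of $D$.
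\end{abstract}

\section{Introduction}

In platoons, formations and synchronization networks, safety requires neighboring agents to stay close in state. Each agent must enforce this with a bounded input, using estimates that are noisy and, for remote agents, out of date. A fast reaction to such estimates saturates the input, whereas a slow reaction lets disturbances separate the agents.

Distributed $k$-hop observers supply agents with estimates of remote states \cite{Gasparri,Zaccherini}. Liu, Yan, Tian, Yu and Zhong \cite{Liu} brought them into safety synthesis. They bound the perturbation caused by estimation errors and design linear observers, linear gains and a robust invariant set jointly, through linear matrix inequalities (LMIs) that include input and relative-state constraints. Their conditions are sufficient only. It remains to determine which relative-state bounds are achievable at all, how much communication they need, and whether joint or linear design is the right approach.

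Limits imposed by network size are well studied for linear feedback \cite{Bamieh,Middleton,Tegling}. Farnam and Sarlette \cite{Farnam} allowed nonlinear controllers. They showed that the peak spacing error in a chain of double integrators grows at least linearly with its length under identical controllers of fixed communication range. That obstruction disappears when communication is fast. For first-order dynamics, an obstruction that survives fast communication is known from gradient clock synchronization. Fan and Lynch \cite{Fan} discovered it, and Lenzen, Locher and Wattenhofer \cite{LLW} showed that the optimal skew between neighboring clocks is $\Theta(\log D)$; see also \cite{Kuhn,Lenzen}. To our knowledge, the corresponding order was not known for higher-order agents, including the double integrator.

This paper answers these questions for identical stabilizable agents of spectral radius one, subject to bounded disturbances and bounded relative measurement errors. Let $m$ be the size of the largest Jordan block on the unit circle, $D$ the diameter, $k$ the number of hops per sampling interval, and $E\in[0,\infty]$ the error with which an agent measures its own state. If the input bound is a sufficiently large multiple of the disturbance bound, the optimal relative-state bound has order
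\begin{equation}
\beta:=\log^m\!\big(2+\min\{D,E\}\big)+\frac1k\min\Big\{\frac Dk,E^{1/m}\Big\}^{m-1}.
\label{eq:beta}
\end{equation}
In this setting, the contributions are the following.

\begin{enumerate}
\item We prove that no controller, even a centralized one, avoids the $\log^m$ term. For $m\ge2$, the proof follows a heavy-tailed random walk whose generator is an $m$-th root of the spatial difference operator.

\item We construct a distributed observer that attains \eqref{eq:beta} on every connected graph with any stabilizing gain, and we show that the second term is also necessary. This determines the order of the number of hops needed for centralized performance.

\item We prove that every linear controller has a bound of order at least $\min\{D,E\}^\theta$ for some fixed $\theta>0$. Hence no method that returns linear observers and gains reaches the $\log^m$ law.
\end{enumerate}

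\section{PRELIMINARIES AND PROBLEM FORMULATION}

The Euclidean norm is $\|\cdot\|$, and $0^0:=1$. Signals vanish for $t<0$ unless stated otherwise, and $\partial f(t):=f(t)-f(t-1)$. An inequality without a time argument holds at all times. A \emph{filter} is a finite causal convolution, and $\|F\|_1$ is the sum of the absolute values of its coefficients. A filter has \emph{lag} $T$ if its output at time $t$ uses only inputs up to time $t-T$.

\subsection{Graph-Theoretic Preliminaries}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=\{1,\ldots,N\}$, distance $d(\cdot,\cdot)$ and diameter $D\ge1$. No degree bound is imposed. For scalars $(g_i)_{i\in\mathcal V}$, write
$[g]:=\max_{(i,j)\in\mathcal E}|g_i-g_j|$.

\subsection{Multi-Agent System and Observations}

Agent $i$ evolves as
\begin{equation}
x_i(t+1)=Ax_i(t)+Bu_i(t)+w_i(t),\qquad t\ge0.
\label{eq:plant}
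\end{equation}
It measures its own state, and its relative state to each neighbor $j$, through
\[
o_i=x_i+n_i,\qquad o_{ij}=x_j-x_i+e_{ij}.
\]

\begin{assumption}\label{as:unc}
For given $\rho,\delta>0$ and $E\in[0,\infty]$, the uncertainties are arbitrary subject to $\|x_i(0)\|\le\rho$, $\|w_i\|\le\rho$, $\|e_{ij}\|\le\delta$ and $\|n_i\|\le E$.
\end{assumption}

A run satisfying these bounds is called \emph{admissible}. The case $E=\infty$ describes agents with relative measurements only.

\begin{assumption}\label{as:AB}
The pair $(A,B)$ is stabilizable and $A$ has spectral radius one. The largest Jordan block of $A$ with an eigenvalue of modulus one has size $m$.
\end{assumption}

The following lemma reduces such agents to chains of integrators. Let $J_l$ be the $l\times l$ upper triangular matrix of ones. For a scalar signal $f$, let $\mathcal L_lf:=(f,\partial f,\ldots,\partial^{l-1}f)^\top$.

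\begin{lemma}\label{lem:normal}
Under Assumption~\ref{as:AB}, there are real matrices $\Pi(t)$, uniformly bounded together with their inverses, such that $\Pi(t)A\Pi(t-1)^{-1}$ is constant and block diagonal. It consists of a possibly empty Schur block and of \emph{chains} $J_l$ with $l\le m$, at least one of which has $l=m$. Moreover:

\textbf{a)} $\mathcal L_lf(t)-J_l\mathcal L_lf(t-1)=\partial^lf(t)\,\mathbf 1$ for every $f$.

\textbf{b)} If $\|\zeta(t)-J_l\zeta(t-1)\|_\infty\le a$ for all $t$ and $f$ is the first entry of $\zeta$, then $|\partial^lf|\le2^{l+1}a$ and $\|\zeta-\mathcal L_lf\|_\infty\le2^{l+1}a$.
\end{lemma}

All proofs are given in the Appendix.

\subsection{Control System}

\begin{definition}\label{def:ctrl}
Let $k\ge1$ be an integer. The information $\mathcal I_i(t)$ consists of the measurements taken by all agents $j$ at all times $t'\le t$ with $d(i,j)\le k(t-t'+1)$. A \emph{$k$-hop controller} selects each $u_i(t)$ as an arbitrary function of $\mathcal I_i(t)$. These functions may depend on $i$, $t$, the graph and all problem data. The controller is \emph{linear} if all of them are linear.
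\end{definition}

Thus $k$ exchanges with neighbors take place in each sampling interval, and $k\ge D$ gives centralized control. By the triangle inequality,
\begin{equation}
\mathcal I_j(t')\subseteq\mathcal I_i(t)\quad\text{whenever}\quad d(i,j)\le k(t-t').
\label{eq:nested}
\end{equation}

\subsection{Problem Formulation}

Fix an input bound $u_{\max}>0$. A controller is \emph{$b$-safe} if every admissible run satisfies $\|u_i\|\le u_{\max}$ for all $i\in\mathcal V$ and $\|x_i-x_j\|\le b$ for all $(i,j)\in\mathcal E$.

\begin{problem}\label{problem}
Determine the infimum $b_k^*\in[0,\infty]$ of all $b$ for which a $b$-safe $k$-hop controller exists, up to factors independent of $\mathcal G$, $k$ and $E$. Construct a controller that attains this order.
\end{problem}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $A$, $B$, $\rho$, $\delta$, $u_{\max}$ and a fixed stabilizing gain.

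\begin{remark}\label{rem:model}
The model differs from that of \cite{Liu}, where the agents may be heterogeneous, are undisturbed, and measure their own states exactly. There, $k$ is the range of an observer fed by exchanges between neighbors, while here it is the number of exchanges per interval. If $E=0$, then \eqref{eq:beta} is of constant order. Our results therefore concern own-state measurements that are coarser than relative ones. We require safety of all admissible runs rather than invariance of a set of plant states, and we place no limit on message size or controller memory.
\end{remark}

\section{DISTRIBUTED $k$-HOP OBSERVER AND ERROR ANALYSIS}
\label{sec:observer}

This section constructs the observer for one chain. Its corrections must be bounded, because they will drive the input. Its errors may be large, but must be nearly equal at neighboring agents. In this section and its proofs, $m\ge1$ is any integer and $\lesssim$ hides factors that depend only on $m$.

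\subsection{Scalar Observation Problem}

\begin{definition}\label{def:scalar}
In the \emph{scalar problem} of order $m$, unknown signals $f_i$ satisfy $|\partial^mf_i|\le1$. At time $t$, agent $i$ knows data $\tilde f_i(t)$ and, for each neighbor $j$, data $\tilde f_{ij}(t)$, where
\[
|\tilde f_i-f_i|\le\bar E,\qquad|\tilde f_{ij}-(f_j-f_i)|\le\bar\delta
\]
and $\bar\delta>0$. Knowledge spreads according to \eqref{eq:nested}. An \emph{observer} lets each agent $i$ compute an estimate $\hat f_i(t)$ at time $t$.
\end{definition}

For an integer $T\ge1$, define the filters
\[
M_Tf(t):=\frac1T\sum_{\tau=T}^{2T-1}f(t-\tau),\quad F_T:=1-(1-M_T^m)^m.
\]

\begin{lemma}\label{lem:filter}
The filter $F_T$ has lag $mT$. For each $0\le l\le m$, one has $\|\partial^lF_T\|_1\le2^m(2/T)^l$, and $1-F_T=R\,\partial^l$ for a filter $R$ with $\|R\|_1\lesssim T^l$.
\end{lemma}

Thus $F_T$ smooths noise and follows slow signals, and its lag leaves time for communication.

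\subsection{Observation of the Highest Difference}

Assume first that $\bar E<\infty$. Let $T_s:=2^s$, and let $S\ge0$ be the least integer with $T_S^m\ge\bar E$. The first stage generates $\check f_i$ by
\[
\partial^m\check f_i(t+1)=-v_i(t),\qquad v_i(t)\in\{-1,0,1\}.
\]
Put $g:=f-\check f$ and $r:=\partial^{m-1}g$. Then
\begin{equation}
r_i(t+1)=r_i(t)+\partial^mf_i(t+1)+v_i(t),
\label{eq:r}
\end{equation}
so $|\partial r_i|\le2$. Agent $j$ knows $\check f_j(t)$ at time $t-1$. Hence agent $i$ knows the current values of $\tilde g_i:=\tilde f_i-\check f_i$ and $\tilde g_{ij}:=\tilde f_{ij}-\check f_j+\check f_i$. These are data for $g$ with errors $\bar E$ and $\bar\delta$.

For $0\le s<S$, let $L_s:=\lfloor\min\{kT_s,T_s^m/\bar\delta\}\rfloor$. For $d(i,j)\le L_s$, let $\hat r^s_{ij}$ be the sum of $\partial^{m-1}F_{T_s}\tilde g_{ll'}$ over the edges $(l,l')$ of a fixed shortest path from $i$ to $j$. Let $\hat r_i:=\partial^{m-1}F_{T_S}\tilde g_i$. Agent $i$ can compute these estimates because $L_s\le kT_s$.

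By Lemma~\ref{lem:filter}, $|(1-F_{T_s})r_i|\lesssim T_s$. The noise contributes $\lesssim L_s\bar\delta T_s^{1-m}\le T_s$ to $\hat r_{ij}^s$ and $\lesssim\bar ET_S^{1-m}\le T_S$ to $\hat r_i$. So there is $\gamma=\gamma(m)\ge4$ such that, for any choice of $v$,
\begin{equation}
|\hat r^s_{ij}-(r_j-r_i)|\le\gamma T_s,\qquad|\hat r_i-r_i|\le\gamma T_S.
\label{eq:rhat}
\end{equation}

\begin{definition}\label{def:rule}
Set $\kappa_S:=0$ and $\kappa_s:=\kappa_{s+1}+8\gamma T_s/(L_s+1)$. Let $U_i^S:=-\hat r_i$, $W_i^S:=\hat r_i$ and, for $s<S$,
\begin{align*}
U_i^s&:=\max_{j:\,d(i,j)\le L_s}\big(\hat r_{ij}^s-\kappa_sd(i,j)\big),\\
W_i^s&:=\max_{j:\,d(i,j)\le L_s}\big(-\hat r_{ij}^s-\kappa_sd(i,j)\big).
\end{align*}
We say that $U_i^s$ or $W_i^s$ \emph{fires} if it exceeds $2\gamma T_s$. If nothing fires, $v_i:=0$. Otherwise, take the least $s$ at which something fires, and set $v_i:=1$ if $U_i^s$ fires and $v_i:=-1$ if it does not.
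\end{definition}

\begin{lemma}\label{lem:stage1}
Under Definitions~\ref{def:scalar} and \ref{def:rule} with $\bar E<\infty$, all $i,j\in\mathcal V$ and $0\le s\le S$ satisfy
\begin{equation}
|r_i|\le4\gamma T_S,\qquad r_j-r_i\le\kappa_sd(i,j)+8\gamma T_s.
\label{eq:inv}
\end{equation}
Moreover,
\begin{equation}
\kappa_s\le8\gamma\sum_{s'=s}^{S-1}\Big(\frac1k+\bar\delta\,T_{s'}^{1-m}\Big).
\label{eq:kappa}
\end{equation}
\end{lemma}

Lemma~\ref{lem:stage1} adapts the multilevel invariants of gradient clock synchronization \cite{LLW,Kuhn} to estimates whose accuracy depends on the level. For $m=1$, we set $\hat f:=\check f$.

\subsection{State Observation and Error Bound}

For $m\ge2$, the residual $g$ can still drift. The second stage removes this drift scale by scale, slowly enough that the corrections have a bounded sum. It uses a one-sided Calder\'on-type decomposition, as in \cite{Rychkov}, and Lipschitz envelopes, as in \cite{McShane}. Define
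\[
q_s:=\min\{S+1,(S-s+1)^2\},\quad\tau_s:=q_sT_s,\quad G_s:=F_{\tau_s}.
\]
Then $\tau_S=T_S$, $\tau_{s+1}/\tau_s\in[1/2,2]$ and $\sum_{s=0}^S1/q_s\le3$. For $s<S$, put $P_s:=G_s+G_{s+1}$ and
\[
y_i^s:=(G_s-G_{s+1})g_i,\qquad\omega_{ij}^s:=(G_s-G_{s+1})\tilde g_{ij}.
\]
At the top level, put $P_S:=G_S$ and
\[
y_i^S:=G_S(g_i-\tilde g_i),\qquad\omega_{ij}^S:=G_S(\tilde g_{ij}-\tilde g_j+\tilde g_i).
\]
In all cases, $\omega_{ij}^s$ differs from $y_j^s-y_i^s$ by at most $\delta':=2^{m+1}\bar\delta$. Since $m\ge2$, the lags ensure that agent $i$ knows $\omega_{ij}^s(t)$ at time $t-\tau_s$.

For $s<S$, Lemma~\ref{lem:filter} with $l=m-1$ expresses $y^s$ as a filter of norm $\lesssim\tau_s^{m-1}$ applied to $r$. Also, $|y_i^S|\le2^mT_S^m$. By \eqref{eq:inv}, there is therefore $a=a(m)$ with
\begin{equation}
|y_j^s-y_i^s|\le a\tau_s^{m-1}\big(\kappa_sd(i,j)+T_s\big)
\label{eq:band}
\end{equation}
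for all $i,j\in\mathcal V$ and $s\le S$.

\begin{definition}\label{def:stage2}
Let $H_s:=a\tau_s^{m-1}T_s$ and
\[
\sigma_s:=a\tau_s^{m-1}\kappa_s+\delta'+H_s/(k\tau_s).
\]
The \emph{value} of a walk is the sum of $\omega_{ll'}^s-\sigma_s$ over its edges. Let $p_i^s$ be the largest value of a walk that starts at $i$ and has between $0$ and $k\tau_s$ edges. For $m\ge2$, the observer is
\begin{equation}
\hat f_i:=\check f_i+G_S^2\tilde g_i-\sum_{s=0}^SP_sp_i^s.
\label{eq:observer}
\end{equation}
\end{definition}

By \eqref{eq:nested}, agent $i$ knows $p_i^s(t)$ at time $t$. It can be computed by $k\tau_s$ Bellman--Ford exchanges between neighbors.

\begin{theorem}\label{thm:scalar}
For the scalar problem with $\bar E<\infty$, the observer above satisfies
\begin{gather}
|\partial^m\hat f_i|\lesssim1,\qquad|f_i-\hat f_i|\lesssim1+\bar E,\label{eq:s1}\\
[f-\hat f]\lesssim(1+\bar\delta)\log^m(2+\bar E)+\bar E^{1-1/m}/k.\label{eq:s2}
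\end{gather}
\end{theorem}

When the own-state data are poor or absent, one agent can serve as a reference instead.

\begin{theorem}\label{thm:root}
For the scalar problem with any $\bar E\in[0,\infty]$, there is an observer that satisfies \eqref{eq:s1}, and satisfies \eqref{eq:s2} with $\bar E$ replaced by
$E_*:=\min\{\bar E,\ \bar\delta D+\lceil D/k\rceil^m\}$.
\end{theorem}

The bound on $\partial^m\hat f_i$ does not depend on the graph or on the measurement errors. This is what decouples the observer from the controller.

\section{SAFE CONTROLLER DESIGN AND ITS LIMITS}

\subsection{Observer-Based Safe Controller}

Let $\eta_i(t+1)=A\eta_i(t)+Bu_i(t)$ with $\eta_i(0)=0$. Then $\xi_i:=x_i-\eta_i$ does not depend on the inputs, and $\|\xi_i(t)-A\xi_i(t-1)\|\le\rho$. At time $t$, agent $i$ knows $\eta_i(t)$ and, by \eqref{eq:nested}, $\eta_j(t)$ for each neighbor $j$. It therefore measures $\xi_i$ and $\xi_j-\xi_i$ with errors $E$ and $\delta$.

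Consider a chain $J_l$, and let $f_i(t)$ be the first entry of $\Pi(t)\xi_i(t)$ in that chain. Lemma~\ref{lem:normal} gives $|\partial^lf_i|\le C_A\rho$, where $C_A$ depends only on $A$. Apply Theorem~\ref{thm:root} of order $l$ to $f/(C_A\rho)$ and rescale to obtain $\hat f$. Define $\hat\xi_i$ by letting $\Pi(t)\hat\xi_i(t)$ equal $\mathcal L_l\hat f_i(t)$ in each chain and zero in the Schur block. The controller is
\begin{equation}
u_i=K\hat x_i,\qquad\hat x_i:=\eta_i+\hat\xi_i.
\label{eq:ctrl}
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:unc} and \ref{as:AB} hold, and let $K$ be any gain for which $A+BK$ is Schur. There is $\Gamma=\Gamma(A,B,K)$ such that, under the $k$-hop controller \eqref{eq:ctrl}, every admissible run satisfies
\[
\|u_i\|\le\Gamma\rho,\quad\|x_i\|\le C(1+E),\quad\|x_i-x_j\|\le C\beta
\]
for all $i\in\mathcal V$ and $(i,j)\in\mathcal E$.
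\end{theorem}

The observer is designed without reference to $K$. For finite $E$, the theorem covers input, individual-state and relative-state constraints at once.

\subsection{Lower Bounds for All Controllers}

The next theorem identifies the cost of measurement errors. It holds however fast the agents communicate.

\begin{theorem}\label{thm:log}
Under Assumptions~\ref{as:unc} and \ref{as:AB}, for every $k$, every $b$-safe $k$-hop controller has
$b\ge c\log^m(2+\min\{D,E\})$.
\end{theorem}

For $m=1$, the proof is the clock synchronization argument of \cite{Fan,LLW}. For $m\ge2$, a random walk moves along a shortest path and makes jumps of all sizes. Just before a jump, a disturbance hidden by the measurement errors acts at its destination. The controller must compensate at logarithmically many scales with one bounded input.

The cost of finite communication speed follows from a propagation argument of the kind used in \cite{Farnam}.

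\begin{theorem}\label{thm:delay}
Under Assumptions~\ref{as:unc} and \ref{as:AB}, every $b$-safe $k$-hop controller has
$b\ge\frac ck\min\{D/k,E^{1/m}\}^{m-1}$.
\end{theorem}

\subsection{The Optimal Safety Bound}

The preceding results solve Problem~\ref{problem} under our assumptions.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:unc} and \ref{as:AB} hold, and let $u_{\max}\ge\Gamma\rho$ with $\Gamma$ from Theorem~\ref{thm:upper}. For every connected graph, every $k\ge1$ and every $E\in[0,\infty]$,
\[
c\beta\le b_k^*\le C\beta,
\]
where $\beta$ is defined in \eqref{eq:beta}. In particular, for $E=\infty$, the centralized optimum $b_D^*$ has order $\log^m(2+D)$, and $b_k^*/b_D^*$ has order
\[
1+(k_*/k)^m,\qquad k_*:=D^{1-1/m}/\log(2+D).
\]
\end{theorem}

Thus the graph affects the optimal order only through its diameter. Joint design of the observer and the gain improves on \eqref{eq:ctrl} by at most a constant factor. Nonlinearity, however, is essential.

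\begin{theorem}\label{thm:linear}
Under Assumptions~\ref{as:unc} and \ref{as:AB}, there is $\theta>0$, depending only on $A$, $B$, $\rho$, $\delta$ and $u_{\max}$, with the following property. For every $k$, every $b$-safe linear $k$-hop controller has $b\ge c\min\{D,E\}^\theta$.
\end{theorem}

This includes centralized time-varying linear controllers of any order. The last theorem explains the restriction to spectral radius one.

\begin{theorem}\label{thm:other}
Let Assumption~\ref{as:unc} hold. If $A$ is Schur, then $c\le b_k^*\le C$. If $A$ has spectral radius greater than one, then $b_k^*=\infty$ for every $k$ once $\min\{D,E\}\ge C$.
\end{theorem}

\section{CASE STUDY}

The following examples are analytical consequences of Theorems~\ref{thm:main} and \ref{thm:linear}, under their assumptions. Consider $N$ sampled double integrators on a path, with
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1/2\\1\end{bmatrix}.
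\]
With relative measurements only, the optimal bound has order $\log^2N+N/k^2$. Additional hops improve its order until $k$ reaches about $\sqrt N/\log N$. Beyond that point the optimum has order $\log^2N$, whereas linear controllers still need at least $cN^\theta$. For triple integrators, the optimal order is $\log^3N+N^2/k^3$.

If the double integrators also measure their own states with finite error $E$, the optimal order on sufficiently long paths is $\log^2(2+E)+\sqrt E/k$. It no longer depends on $N$.

\section{CONCLUSION}

For identical stabilizable agents of spectral radius one with sufficient input authority, we determined the order of the optimal relative-state safety bound on every connected graph. Measurement errors cost the $m$-th power of a logarithm, and an explicit number of hops per interval is necessary and sufficient to reach this floor. A nonlinear observer with any stabilizing gain attains it, while linear controllers cannot. We did not optimize the constants or the required input authority. Heterogeneous dynamics and limited bandwidth remain outside these results.

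\section*{APPENDIX}

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:normal}.}}
By comparing Jordan forms, $A$ is real similar to a block diagonal matrix with a Schur block and blocks $O\otimes J_l$, where $O$ is $\pm1$ or a planar rotation. Compose this similarity with $O^{-t}\otimes I_l$ on each such block. The result $\Pi(t)$ turns the block into one or two copies of $J_l$.

Next, $(J_l^{-1}\zeta)_j=\zeta_j-\zeta_{j+1}$, with $\zeta_{l+1}:=0$. Hence $J_l^{-1}\mathcal L_lf(t)-\mathcal L_lf(t-1)$ has last entry $\partial^lf(t)$ and all other entries zero. This gives a). In b), multiplication by $J_l^{-1}$ gives $|\partial\zeta_j-\zeta_{j+1}|\le2a$. The numbers $\epsilon_j:=\sup_t|\zeta_j-\partial^{j-1}f|$ then satisfy $\epsilon_1=0$ and $\epsilon_{j+1}\le2\epsilon_j+2a$. So $\epsilon_j\le2^ja$ for $j\le l+1$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:filter}.}}
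Binomial expansion gives $F_T=M_T^mQ$ with $\|Q\|_1\le2^m$. The filter $M_T$ has lag $T$, norm one, and $\|\partial M_T\|_1=2/T$. This proves the first two claims. The coefficients of $M_T^m$ form a probability distribution on $\{0,\ldots,2mT\}$. Its tail sums define a filter $R_0$ with $1-M_T^m=R_0\partial$ and $\|R_0\|_1\le2mT$. Take $R=R_0^l(1-M_T^m)^{m-l}$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:stage1}.}}
Inequality \eqref{eq:kappa} follows from $L_s+1>\min\{kT_s,T_s^m/\bar\delta\}$. The bounds \eqref{eq:inv} hold at $t=-1$, when nothing fires. Assume them at time $t$. Quantities without a time argument are now evaluated at $t$.

Suppose $r_i(t+1)>4\gamma T_S$. Then $r_i>4\gamma T_S-2$, so $r_l-r_i<2$ for all $l$. By \eqref{eq:rhat}, no $U_i^s$ fires, while $W_i^S$ fires. Thus $v_i=-1$, and \eqref{eq:r} gives $r_i(t+1)\le r_i$, a contradiction. The case $r_i(t+1)<-4\gamma T_S$ is symmetric. This also proves the pair bound at level $S$.

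Proceed downward in $s$. Suppose that $(i,j)$ violates the pair bound of level $s<S$ at time $t+1$. If $d(i,j)\ge L_s+1$, then
\[
\kappa_{s+1}d(i,j)+16\gamma T_s\le\kappa_sd(i,j)+8\gamma T_s,
\]
so level $s+1$ would be violated too. Hence $d(i,j)\le L_s$.

Put $\Psi(i,j):=r_j-r_i-\kappa_sd(i,j)$. Since $|\partial r|\le2$, we have $\Psi(i,j)>8\gamma T_s-4$. By \eqref{eq:rhat}, both $U_i^s$ and $W_j^s$ fire. For every $l$, the triangle inequality gives
\[
\Psi(l,i)+\Psi(i,j)\le\Psi(l,j)\le8\gamma T_s.
\]
So $\Psi(l,i)<4$, and likewise $\Psi(j,l)<4$. For $s'\le s$ we have $\kappa_{s'}\ge\kappa_s$. Therefore $W_i^{s'}$ and $U_j^{s'}$ are at most $4+\gamma T_{s'}\le2\gamma T_{s'}$ and do not fire. It follows that $v_i=1$ and $v_j=-1$. By \eqref{eq:r}, $r_j-r_i$ does not increase, a contradiction.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:scalar}.}}
Note that $T_S^m\lesssim1+\bar E$ and $S+1\lesssim\log(2+\bar E)$. If $m=1$, then $f-\hat f=r$, and Lemma~\ref{lem:stage1} with $s=0$ proves the claim. Let $m\ge2$.

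By \eqref{eq:band}, a walk with $n$ edges has value at most $H_s(1-n/(k\tau_s))$. The empty walk has value zero. Hence $0\le p_i^s\le H_s$, and $p_i^s$ is the maximum over walks of all lengths. Consequently $p_i^s\ge\omega_{ij}^s-\sigma_s+p_j^s$ for neighbors $i,j$, which yields
\begin{equation}
[y^s+p^s]\le\sigma_s+\delta'.
\label{eq:lip}
\end{equation}

By \eqref{eq:observer}, Lemma~\ref{lem:filter} and \eqref{eq:inv},
\begin{align*}
|\partial^m\hat f_i|&\le1+|\partial G_S^2r_i|+|\partial^mG_S^2(\tilde g_i-g_i)|\\
&\quad+\sum_s|\partial^mP_sp_i^s|\\
&\lesssim1+\frac{\bar E}{T_S^m}+\sum_s\frac{H_s}{\tau_s^m}\lesssim1+\sum_s\frac1{q_s}\lesssim1.
\end{align*}

Since $P_sy^s=(G_s^2-G_{s+1}^2)g$ for $s<S$, the error has the two forms
\begin{align}
f-\hat f&=(1-G_S^2)g+G_S^2(g-\tilde g)+\sum_sP_sp^s\label{eq:e1}\\
&=(1-G_0^2)g+\sum_sP_s(y^s+p^s).\label{eq:e2}
\end{align}
By Lemma~\ref{lem:filter}, $(1-G_s^2)g$ is a filter of norm $\lesssim\tau_s^{m-1}$ applied to $r$. Thus \eqref{eq:e1} gives
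\[
|f_i-\hat f_i|\lesssim T_S^m+\sum_s(S-s+1)^{2m-2}T_s^m\lesssim T_S^m,
\]
which completes \eqref{eq:s1}. From \eqref{eq:e2}, \eqref{eq:inv} and \eqref{eq:lip},
\[
[f-\hat f]\lesssim\tau_0^{m-1}(1+\kappa_0)+\sum_s(\sigma_s+\delta').
\]
Here $\tau_0\le S+1$ and $\tau_0^{m-1}\kappa_0\lesssim\sigma_0$. Since $m\ge2$, \eqref{eq:kappa} gives $\kappa_s\lesssim\bar\delta T_s^{1-m}+(S-s)/k$. Using both upper bounds on $q_s$,
\[
\sigma_s+\delta'\lesssim\bar\delta(S+1)^{m-1}+(S-s+1)^{2m-1}T_s^{m-1}/k.
\]
The sum over $s$ is $\lesssim\bar\delta(S+1)^m+T_S^{m-1}/k$. This proves \eqref{eq:s2}.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:root}.}}
By Theorem~\ref{thm:scalar}, we may assume $E_*<\bar E$. Let $T:=\lceil D/k\rceil$ and $f_i':=(f_i-f_1)/2$, so that $|\partial^mf_i'|\le1$. Agent $i$ can compute the sum of $F_T\tilde f_{ll'}/2$ along a shortest path from agent $1$ to $i$. By Lemma~\ref{lem:filter}, this estimates $f_i'$ with error $\lesssim\bar\delta D+T^m=E_*$. Apply Theorem~\ref{thm:scalar} to these data and the edge data $\tilde f_{ij}/2$, obtaining $\hat f'$.

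If $\bar E=\infty$, set $\hat f_i:=2\hat f_i'$. Otherwise, set $\hat f_i:=2\hat f_i'+F_{T'}\tilde f_1$ with $T':=\lceil\bar E^{1/m}\rceil\ge T$. Every agent can compute the added term. Lemma~\ref{lem:filter} gives $|\partial^mF_{T'}\tilde f_1|\lesssim1$ and $|f_1-F_{T'}\tilde f_1|\lesssim1+\bar E$. In both cases \eqref{eq:s1} holds and $[f-\hat f]=2[f'-\hat f']$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:upper}.}}
Let $\hat w_i(t):=\hat\xi_i(t)-A\hat\xi_i(t-1)$. By Lemma~\ref{lem:normal}a) and \eqref{eq:s1}, $\|\hat w_i\|/\rho$ is bounded in terms of $A$. Moreover,
\[
\hat x_i(t)=(A+BK)\hat x_i(t-1)+\hat w_i(t).
\]
So $\|\hat x_i\|/\rho$ and $\|u_i\|/\rho$ are bounded in terms of $(A,B,K)$.

Now $x_i=\hat x_i+(\xi_i-\hat\xi_i)$. The Schur component of $\xi_i-\hat\xi_i$ is bounded by $C$. By Lemma~\ref{lem:normal}b), each chain component is within $C$ of $\mathcal L_l(f_i-\hat f_i)$. In each scalar problem we may take $\bar E$ and $\bar\delta$ to be fixed multiples of $E$ and $\delta$. Hence $\|x_i\|\le C(1+E)$, and it remains to show $[f-\hat f]\le C\beta$.

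Since $l\le m$, every chain has
\[
E_*\le CE',\qquad E':=\min\{E,\,D+(D/k)^m\}.
\]
Theorem~\ref{thm:root} thus bounds $[f-\hat f]$ by $C(\log^m(2+E')+E'^{\,1-1/m}/k)$. We have $\log(2+E')\le C\log(2+\min\{D,E\})$. With $\lambda:=D^{1-1/m}/k$,
\[
\big(D+(D/k)^m\big)^{1-1/m}/k\le\lambda+\lambda^m\le1+2\lambda^m.
\]
As $\lambda^m=(D/k)^{m-1}/k$, the claim follows.
\hfill$\blacksquare$

\noindent\textbf{\textit{Setting for Theorems~\ref{thm:log}, \ref{thm:delay} and \ref{thm:linear}.}}
Fix a $b$-safe controller. The initial states alone force $b\ge\rho$. Each lower bound therefore needs proof only when its right-hand side, without the factor $c$, is large.

Fix a chain $J_m$. For scalar signals $f_i$, let $\xi_i[f](t)$ be the state whose coordinates under $\Pi(t)$ are $\mathcal L_mf_i(t)$ in this chain and zero elsewhere. We use only runs with $\xi_i=\xi_i[f]$. Let $h_i(t)$ be the first entry of $\Pi(t)\eta_i(t)$ in the chain, and put $z:=f+h$. To \emph{hide} a signal $\varphi$ at time $t$ means to choose
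\[
n_i(t)=-\xi_i[\varphi](t),\quad e_{ij}(t)=\xi_i[\varphi](t)-\xi_j[\varphi](t).
\]
The measurements are then exact measurements of $\eta+\xi[f-\varphi]$. By Lemma~\ref{lem:normal}, there are constants $\rho_0,\delta_0,\mu>0$ and numbers $E_0=cE$, $b_0=Cb$ with these properties.
\begin{itemize}
\item The disturbances and initial states are admissible if $|\partial^mf|\le\rho_0$.
\item Hiding $\varphi$ at time $t$ is admissible if $|\varphi|\le E_0$ and $[\varphi]\le\delta_0$ up to time $t$. The choice of $n_i$ needs only the first of these bounds.
\item In every admissible run, $|\partial^mh|\le\mu$ and $[z]\le b_0$.
\end{itemize}

Fix a shortest path $\pi_0,\ldots,\pi_D$. A function $f(y,t)$ of $y\in\{0,\ldots,D\}$ acts on the graph through $f_i(t):=f(d(\pi_0,i),t)$. Then $[f]$ is its largest increment in $y$. We write $h(y,t)$ and $z(y,t)$ for the values at $\pi_y$.

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:log} for $m=1$.}}
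Fix an integer $q\ge2$ with $2\mu(1+\delta_0/\rho_0)/q\le\delta_0/2$. Let $n$ be maximal with $q^n\le\min\{D,E_0/\delta_0\}$, and put $\ell_j:=q^{n-j}$. We construct admissible runs, times $t_j$ and positions $y_j$ with
\[
z(y_j+\ell_j,t_j)-z(y_j,t_j)\ge j\delta_0\ell_j/2.
\]
For $j=0$, take zero uncertainties and $t_0=y_0=0$.

Given the run up to $t_j$, continue it for $T:=\lceil\delta_0\ell_{j+1}/\rho_0\rceil$ steps without disturbances or noise, and put $t_{j+1}:=t_j+T$. The difference decreases by at most $2\mu T\le\delta_0\ell_j/2$. So one of the $q$ subsegments of length $\ell_{j+1}$, starting at some $y_{j+1}$, ends with difference at least $(j-1)\delta_0\ell_{j+1}/2$.

Repeat these $T$ steps, now adding to $f$ and hiding
\[
\varphi(y,t)=\delta_0\frac{t-t_j}{T}\min\{\max\{y-y_{j+1},0\},\ell_{j+1}\}.
\]
This is admissible and leaves the inputs unchanged. It raises the final difference by $\delta_0\ell_{j+1}$, which completes the induction. The case $j=n$ gives $b_0\ge n\delta_0/2$.
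\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:log} for $m\ge2$.}}
Let $\Lambda:=\lfloor\min\{\sqrt D,E_0/\delta_0\}\rfloor$, which we may assume is large. Extend functions on $\{0,\ldots,D\}$ evenly to the cycle $\mathbb Z/2D\mathbb Z$. This preserves their largest increment. Let $\Sigma g(y):=g(y+1)$ on the cycle.

\emph{Step 1: the random walk.} For $0<\alpha<1$, write $1-(1-\zeta)^\alpha=\sum_{\ell\ge1}s_\ell(\alpha)\zeta^\ell$. The coefficients
\[
s_\ell(\alpha)=\frac\alpha\ell\prod_{j=1}^{\ell-1}\Big(1-\frac\alpha j\Big)
\]
form the Sibuya probability distribution \cite{Sibuya}. Its tail beyond $n$ equals $\prod_{j\le n}(1-\alpha/j)$. Taking logarithms of these products shows that $s_\ell:=s_\ell(1/m)$ satisfies
\begin{equation}
s_\ell\ge c\,\ell^{-1-1/m},\qquad\sum_{\ell>n}s_\ell\le n^{-1/m}.
\label{eq:sib}
\end{equation}
Put $\mathcal D:=I-\sum_\ell s_\ell\Sigma^\ell$. Multiplication of absolutely convergent series gives $\mathcal D^m=I-\Sigma$ and
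\begin{equation}
\mathcal D^j=I-\sum_\ell s_\ell(j/m)\Sigma^\ell,\qquad1\le j<m.
\label{eq:Dj}
\end{equation}

Fix $\varepsilon\in(0,1/2]$ and a horizon $H$. Let $Y_0$ be uniform on the cycle. Independently, let $X_1,\ldots,X_H$ be independent, each equal to $0$ with probability $1-\varepsilon$ and to $\ell\ge1$ with probability $\varepsilon s_\ell$. The walk $Y_t:=Y_{t-1}+X_t$ has transition operator $I-\varepsilon\mathcal D$. Let $\mathcal F_t$ be generated by $Y_0,X_1,\ldots,X_t$. The sample space is countable, so no regularity of the controller is needed.

\emph{Step 2: the disturbances.} Let $a_0:=\min\{1,\delta_0/(4\rho_0)\}$ and $T(\ell):=\lfloor(a_0\ell)^{1/m}\rfloor$. Call a time $t\in(\Lambda,H]$ \emph{marked} if, with $\ell=X_t$,
\begin{itemize}
\item $1\le\ell\le\Lambda$ and $Y_t\in\{0,\ldots,D-1\}$;
\item $X_{t'}\le\ell$ whenever $t-T(\ell)<t'<t$.
\end{itemize}
For marked $t$ and $0\le y\le D$, define $\varphi_t(y,t'):=\chi_t(y)p_t(t')$, where
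\[
\chi_t(y):=\max\{0,\,1-4|y-Y_t|/\ell\}
\]
and $\partial^mp_t$ equals $\rho_0$ on $(t-T(\ell),t]$ and zero elsewhere. For unmarked $t$, let $\varphi_t:=0$. The whole signal $\varphi_t$ is $\mathcal F_t$-measurable. For marked $t$ and $t'\le t$,
\begin{equation}
0\le p_t(t')\le\rho_0T(\ell)^m\le\delta_0\ell/4.
\label{eq:kick}
\end{equation}

The boxes $\operatorname{supp}\chi_t\times(t-T(X_t),t]$ of marked times are disjoint. To see this, let $t_1<t_2$ be marked with intersecting time intervals. Then $t_1>t_2-T(X_{t_2})$, so $X_{t_1}\le X_{t_2}$. The sum $X_{t_1+1}+\cdots+X_{t_2}$ lies between $X_{t_2}$ and $\Lambda^2\le D$. Since $Y_{t_1}<D$, the walk does not wrap around between these times. So $Y_{t_2}-Y_{t_1}\ge X_{t_2}$, while both supports have radius at most $X_{t_2}/4$.

Hence $f:=\sum_t\varphi_t$ satisfies $|\partial^mf|\le\rho_0$, and so does each partial sum $f^t:=\sum_{t_1\le t}\varphi_{t_1}$. At any time up to $t+1$, the terms of $f-f^t$ are nonnegative and have disjoint supports, so their sum equals their maximum. By \eqref{eq:kick},
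\begin{equation}
|f-f^t|\le E_0,\quad[f-f^t]\le\delta_0\quad\text{up to time }t+1.
\label{eq:hidden}
\end{equation}
Apply $f$, and hide $f-f^t$ at each time $t$. Every outcome is an admissible run. The measurements at time $t$ are those of $\eta+\xi[f^t]$. By induction, $u(t)$ and $h(\cdot,t+1)$ are $\mathcal F_t$-measurable.

\emph{Step 3: a potential along the walk.} Let $z^t:=h+f^t$ and $\mu_1:=\mu+\rho_0$. Up to time $t+1$, the signal $z^t$ is $\mathcal F_t$-measurable, satisfies $|\partial^mz^t|\le\mu_1$, and by \eqref{eq:hidden} has spatial increments at most $b_0+\delta_0$. Define
\[
\mathcal Z:=\sum_{j=0}^{m-1}(\varepsilon\mathcal D)^j\partial^{m-1-j},\qquad Z_t:=(\mathcal Zz^t)(Y_t,t).
\]
The operators $\mathcal D$ and $\partial$ commute, so
\begin{equation}
(\partial-\varepsilon\mathcal D)\mathcal Z=\partial^m-\varepsilon^m(I-\Sigma).
\label{eq:factor}
\end{equation}
Write $Z_{t+1}=(\mathcal Zz^t)(Y_{t+1},t+1)+V_{t+1}$, where $V_t:=(\mathcal Z\varphi_t)(Y_t,t)$. Since $X_{t+1}$ is independent of $\mathcal F_t$, \eqref{eq:factor} gives
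\begin{align}
&\mathbb E[Z_{t+1}-V_{t+1}-Z_t\mid\mathcal F_t]\notag\\
&\qquad=\big((\partial-\varepsilon\mathcal D)\mathcal Zz^t\big)(Y_t,t+1)\notag\\
&\qquad\ge-\mu_1-\varepsilon^m(b_0+\delta_0).\label{eq:drift}
\end{align}

\emph{Step 4: the gain from hidden disturbances.} Let $t$ be marked. The function $\chi_t$ attains its maximum, one, at $Y_t$. So \eqref{eq:Dj} gives $\mathcal D^j\chi_t(Y_t)\ge0$ for $1\le j<m$. All differences $\partial^lp_t$ with $l\le m$ are nonnegative, and $\partial^{m-1}p_t(t)=\rho_0T(X_t)$. Therefore $V_t\ge\rho_0T(X_t)$. For unmarked $t$, $V_t=0$.

Let $t>\Lambda$ and condition on $X_t=\ell\in[1,\Lambda]$. The position $Y_t$ is uniform and independent of the jumps, so it lies in $\{0,\ldots,D-1\}$ with probability $1/2$. By \eqref{eq:sib}, the condition on earlier jumps fails with probability at most $T(\ell)\varepsilon\ell^{-1/m}\le1/2$. Hence, for large $\Lambda$,
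\begin{equation}
\mathbb EV_t\ge\frac{\varepsilon\rho_0}4\sum_{\ell=1}^\Lambda s_\ell T(\ell)\ge c_1\varepsilon\log\Lambda,
\label{eq:gain}
\end{equation}
where the constant $c_1>0$ does not depend on $\varepsilon$.

\emph{Step 5: conclusion.} We have $Z_0=0$. By \eqref{eq:Dj}, $|\mathcal D^jg|\le\max g-\min g$ for $1\le j<m$. Hence
\[
Z_H\le\mu_1(H+1)+2^mD(b_0+\delta_0).
\]
Take expectations in \eqref{eq:drift}, sum over $0\le t<H$, and use \eqref{eq:gain}. Dividing by $H$ and letting $H\to\infty$ yields
\[
c_1\varepsilon\log\Lambda\le2\mu_1+\varepsilon^m(b_0+\delta_0).
\]
Choose $\varepsilon=3\mu_1/(c_1\log\Lambda)$, which is at most $1/2$ for large $\Lambda$. Then $b_0+\delta_0\ge\mu_1\varepsilon^{-m}=c\log^m\Lambda$. Finally, $\log\Lambda\ge c\log(2+\min\{D,E\})$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:delay}.}}
Let $T:=\lfloor\min\{D/(5k),(E_0/\rho_0)^{1/m}\}\rfloor$. If $T=0$, the claim follows from $b\ge\rho$. Otherwise, put $\ell:=2kT$, so that $2\ell+1\le D$. Let $\partial^mp$ equal $\rho_0$ on $[1,T]$ and zero elsewhere. Then $0\le p\le E_0$ up to time $T$, and $p(T)\ge\rho_0T^m/m!$.

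Compare two runs up to time $T$. The first has zero uncertainties. In the second, $f(y,t)=p(t)$ for $y>\ell$ and $f(y,t)=0$ otherwise, with $n_i=-\xi_i[f]$ and $e_{ij}=0$. This directly alters only the measurements of the set $\mathcal C$ of agents at distance $\ell$ or $\ell+1$ from $\pi_0$, from time $1$ on.

In each step, a discrepancy travels at most $k$ hops by communication and one hop by sensing. By induction, the measurements of agent $j$ at time $t\ge1$ agree in the two runs if $d(j,\mathcal C)>(k+1)(t-1)$. The inputs $u_i(t)$ agree if $d(i,\mathcal C)>(k+1)(t-1)+k$.

Both $\pi_0$ and $\pi_{2\ell+1}$ are at distance at least $\ell\ge(k+1)T$ from $\mathcal C$. So $z(2\ell+1,T)-z(0,T)$ differs between the runs by exactly $p(T)$. This gives $p(T)\le2(2\ell+1)b_0\le10kTb_0$, and hence $b\ge cT^{m-1}/k$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
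Theorem~\ref{thm:upper} gives the upper bound. Theorems~\ref{thm:log} and \ref{thm:delay} give the lower bound. For $E=\infty$, one has $\beta=(1+(k_*/k)^m)\log^m(2+D)$ and $k_*\le D$.
\hfill$\blacksquare$

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:linear}.}}
The proof uses the unboundedness of triangular truncation \cite{Kwapien}. Without measurement noise, the map $\Phi$ from $\partial^mf$ to $-\partial^mh$ on the path is linear and causal. The input bound implies that its kernel satisfies
\begin{equation}
\sum_{y',t'}|\Phi(y,t;y',t')|\le\mu/\rho_0.
\label{eq:row}
\end{equation}
By scaling, the noise-free response to any bounded $f$ satisfies
\begin{align}
[z]&\le(b_0/\rho_0)\sup|\partial^mf|,\label{eq:l1}\\
|\Phi\partial^mf|&\le\mu\max\{\sup|f|/E_0,\ \sup[f]/\delta_0\}.\label{eq:l2}
\end{align}
For \eqref{eq:l2}, note that the same measurements arise from zero disturbance by hiding $-f$.

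Let $n\ge2$ and $q\ge q_0$ be integers, where $q_0$ is large in terms of $m$. Suppose that
\begin{equation}
2q^{nm}\le\min\{D,E\}.
\label{eq:room}
\end{equation}
Fix a nonzero smooth $1$-periodic function $\psi$ that vanishes on $[-1/4,1/4]$. For $1\le a,j\le n$ and $t\ge0$, put
\begin{gather*}
p_a(t):=q^{am}\psi(t/q^a),\qquad\alpha_a:=\partial^mp_a,\\
v_j(y):=\sin(\pi y/q^{jm}).
\end{gather*}
Let $\langle\cdot\rangle$ denote the average over $0\le y<2q^{nm}$ and $0\le t<q^n$. Then $|\alpha_a|\le C$, $|\partial^m\alpha_a|\le Cq^{-am}$ and $\langle v_j^2\rangle=1/2$. Convergence of Riemann sums gives $\langle\alpha_a^2\rangle\ge c$. Apply $f=v_jp_a$, write $\nu:=\partial^mf=v_j\alpha_a$, and define
\[
Q_{aj}:=\langle\nu\,\Phi\nu\rangle/\langle\nu^2\rangle.
\]

If $a<j$, then $[f]\le Cq^{-m}$, and \eqref{eq:room} gives $|f|/E_0\le Cq^{-m}$. So $|Q_{aj}|\le Cq^{-m}$ by \eqref{eq:l2}.

If $a>j$, use $\nu-\Phi\nu=\partial^mz$. Since $v_j$ has zero mean over each period, \eqref{eq:l1} bounds the spatial average of $v_jz$ in absolute value by $Cbq^{jm}$. Sum by parts $m$ times in $t$. There are no boundary terms, because $\alpha_a$ vanishes near both ends of the interval. This gives $|1-Q_{aj}|\le Cbq^{jm-am}\le Cbq^{-m}$.

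Since $b\ge\rho$, both errors are at most $1/n$ if $q^m\ge C_1nb$ for a suitable constant $C_1$. In that case,
\begin{equation}
\sum_{a\ne j}\frac{Q_{aj}}{a-j}\ge\sum_{a>j}\frac1{a-j}-n\ge n\log n-2n.
\label{eq:tri}
\end{equation}
On the other hand,
\[
Q_{aj}=\Big\langle\sum_{y',t'}\Phi(y,t;y',t')\frac{\alpha_a(t)\alpha_a(t')}{\langle\alpha_a^2\rangle}\,\frac{v_j(y)v_j(y')}{\langle v_j^2\rangle}\Big\rangle.
\]
Hilbert's inequality \cite{HLP} states that $|\sum_{a\ne j}\lambda_a\lambda_j'/(a-j)|\le\pi\|\lambda\|\|\lambda'\|$ for $\lambda,\lambda'\in\mathbb R^n$. Together with \eqref{eq:row}, it bounds the left side of \eqref{eq:tri} by $C_2n$, with $C_2$ independent of $n$ and $q$.

Fix $n$ with $\log n>C_2+2$, and take $q=\max\{q_0,\lceil(C_1nb)^{1/m}\rceil\}$. The two bounds then conflict, so \eqref{eq:room} must fail. Hence $\min\{D,E\}\le Cb^n$, and $\theta=1/n$ works.
\hfill$\blacksquare$

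\noindent\textbf{\textit{Proof of Theorem~\ref{thm:other}.}}
The initial states force $b_k^*\ge\rho$. If $A$ is Schur, zero input gives $b_k^*\le C$.

Now let $v^*A=\lambda v^*$ with $v\ne0$ and $|\lambda|>1$, and suppose that a $b$-safe controller exists. Take agents $\pi_0,\pi_D$ at distance $D$, and put $\zeta:=v^*(x_{\pi_D}-x_{\pi_0})$. When all $w_i$ vanish,
\[
|\zeta(t+1)|\ge|\lambda||\zeta(t)|-2\|v^*B\|u_{\max}.
\]
Boundedness then forces $|\zeta|\le\zeta_0:=2\|v^*B\|u_{\max}/(|\lambda|-1)$.

Choose a real vector $\bar x$ with $\|\bar x\|=\rho$ and $v^*\bar x\ne0$. Choose $T$ with $|\lambda|^T|v^*\bar x|>2\zeta_0$, and let $M:=\max_{t\le T}\|A^t\bar x\|$. Compare zero initial states and zero noise with the initial states $x_i(0)=d(\pi_0,i)\bar x/D$. If $E\ge M$ and $D\ge M/\delta$, admissible noise in the second run makes all measurements agree up to time $T$. The two values of $\zeta(T)$ then differ by $\lambda^Tv^*\bar x$, a contradiction.
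\hfill$\blacksquare$

\end{document}
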